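# Identification and optimal rates in an endogenous single-index model with one instrument

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a single-index model with any number of endogenous regressors and one continuous instrument. The semiparametric information for the index can then be zero. We show that the index can still be recovered, and that ill-posedness helps. If the first-stage errors have uniformly smooth conditional densities and bounded conditional moments, then for almost every Hölder first-stage mean the index is globally identified under a relevance condition, and a penalized estimator attains the optimal rate $n^{-1/2+o(1)}$. For densities of finite smoothness we find the threshold for identification and, when the first stage is known, the minimax exponent. We also treat analytic first-stage means with a monotone index and independent errors whose characteristic function decays at least exponentially. Under an identification condition and a branch-point condition, the local minimax rate is determined by the nearest complex singularity of the first stage. Both conditions are verified for a class of polynomial first stages with Gaussian errors.

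**Key Words:** Analytic continuation; endogeneity; ill-posed inverse problem; instrumental variable; minimax rate; single-index model; zero information.

**Running Title:** Single-index models with one instrument

## 1 Introduction

This paper is about the estimation of a single-index regression when several regressors are endogenous and only one instrument is available. The situation is common, because credible instruments are scarce. For example, Birke et al. (2017) explain the share of food in household budgets by an index of three expenditure variables, with income as the only instrument. Their simulation study has five regressors and again one instrument.

We work with the model

$$Y=h_0(X^\top\vartheta)+U,\qquad \mathbb E(U|W)=0, \tag{1}$$

where $W$ is scalar, $X\in\mathbb R^k$ with $k\ge2$, and the link $h_0$ and the index $\vartheta$ are unknown. We write the first stage as

$$X=\mu(W)+V. \tag{2}$$

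We never assume that $(U,V)$ is independent of $W$, so control function methods (Blundell & Powell (2004)) do not apply.

The root-$n$ theory for (1) is due to Ai & Chen (2003), Chen & Pouzo (2009) and Birke et al. (2017); see Florens et al. (2012) for the partially linear analogue. It requires a nonsingular information matrix or Jacobian. With one instrument this fails in standard designs, because changes in the link can approximate every function of $W$ (Remark 2). Chen et al. (2014, Section 4.2 of the arXiv version) exhibit this singularity and interpret it as a need for more than one instrument. They note that identification is not ruled out in the singular case, but do not study it. We know of no earlier rate for $\vartheta$ in that case.

We show that one instrument can suffice in any dimension. A change of the index adds to the reduced form a term that inherits the singularities of $\mu$. A change of the link is smoothed by the density of $V$, and can imitate those singularities only by becoming very large. So the smoothing that makes the link hard to estimate, typically at a logarithmic rate in severely ill-posed problems (Chen & Reiss (2011)), makes the index easier to estimate.

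Our first result allows the law of $V$ to depend on $W$. Suppose that its conditional densities have smoothness $a$ and its conditional moments are bounded. For almost every $\mu$ of Hölder smoothness $\beta<a+1$, the index is globally identified among Lipschitz links, under a relevance condition. If the first stage is known, every rate exponent below $(a+1-\beta)/(2a+2)$ is attainable. For generalized Laplace errors and $\beta>1$, neither the threshold nor the exponent can be improved. If the densities are infinitely smooth, an estimator that uses no knowledge of the first stage attains $n^{-1/2+o(1)}$.

A statement about almost every $\mu$ says nothing about the polynomial first stages used in practice. Our second result therefore treats analytic $\mu$, with $\vartheta^\top\mu$ free of critical points on the support of $W$, and with $V$ independent of $W$. The information is then zero, and the relevant singularities lie in the complex plane. If the characteristic function of $V$ decays like $\exp(-b|\xi|^\gamma)$, there are three regimes.

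| Decay | Conclusion for the index |
|---|---|
| $\gamma<1$ (e.g. Laplace errors) | not identified, already for a linear link |
| $\gamma=1$ (e.g. Student errors) | local minimax rate $n^{-\kappa/2+o(1)}$ |
| $\gamma>1$ (e.g. Gaussian errors) | local minimax rate $n^{-1/2}\exp\{(c_*+o(1))\log n/\log\log n\}$ |

The last two lines require identification and a branch-point condition. The constants $\kappa\in(0,1)$ and $c_*>0$ are explicit, and the same estimator attains both rates.

Several ideas come from elsewhere. Differences in smoothness are used for identification in deconvolution (Butucea & Matias (2005)) and in kink designs (Card et al. (2015)). Generic completeness, without rates, is studied by Andrews (2017) and Chen et al. (2014). Our covering argument follows the pattern of the embedding theorem of Hunt & Kaloshin (1999). Exponents given by harmonic measure are familiar in numerical analytic continuation (Demanet & Townsend (2019), Trefethen (2020)). Lemma 5 is a uniform variant of Ostrowski's overconvergence theorem.

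Section 2 defines the estimator and Section 3 states the results. Section 4 applies them to polynomial first stages, and Section 5 concludes. All proofs are in the Appendix.

## 2 Estimation

We observe i.i.d. copies $(W_i,X_i,Y_i)$, $i=1,\dots,n$, with $W\in[0,1]$. The parameter set $\Theta$ is a compact subset of the hyperplane of vectors with first coordinate one, and interior points are taken relative to this hyperplane. Let $\mathcal U$ be the set of unit vectors with first coordinate zero. For a Lipschitz function $h$ on $\mathbb R$ put

$$\|h\|=|h(0)|+\|h'\|_\infty,\qquad \mathcal A_M=\Theta\times\{h:\|h\|\le M\}.$$

The set $\mathcal A_M$ is compact for locally uniform convergence. For $\alpha=(\theta,h)$ define

$$r_\alpha(w)=\mathbb E\{h(X^\top\theta)|W=w\},\qquad Q(\alpha,\tilde\alpha)=\sup_{w}\big|\mathbb E[1\{W\le w\}(r_\alpha-r_{\tilde\alpha})(W)]\big|.$$

A pair $\alpha$ is *equivalent* to the true pair $\alpha_0=(\vartheta,h_0)$ if $Q(\alpha,\alpha_0)=0$, that is, if it also satisfies (1).

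We use indicator functions of the instrument, as in Domínguez & Lobato (2004):

$$Q_n(\theta,h)=\sup_{w}\Big|\frac1n\sum_{i=1}^n1\{W_i\le w\}\big(Y_i-h(X_i^\top\theta)\big)\Big|.$$

With $\lambda_n=n^{-1/2}\log n$, the estimator is any measurable choice of

$$\widehat\alpha=(\widehat\theta,\widehat h)\in\arg\min_{\theta\in\Theta,\,h}\big\{Q_n(\theta,h)+\lambda_n\|h\|\big\}. \tag{3}$$

For fixed $\theta$ this is a linear program in the values of $h$ at $0$ and at the points $X_i^\top\theta$. It involves no bandwidth, no bound on the link and no model for the first stage.

## 3 Asymptotic results

Given the law of $(W,X)$, let $\mathcal P_M$ be the set of triples $(P,\vartheta,h_0)$ such that $(\vartheta,h_0)\in\mathcal A_M$, model (1) holds under $P$, and $\mathbb E(U^2|W)\le M$. For a nondegenerate interval $I$ and $c>0$, call $(\vartheta,h_0)$ *$(I,c)$-relevant* if

$$\mathbb E\{h_0'(X^\top\vartheta)|W=w\}\ge c\quad\text{for all }w\in I.$$

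Let $\mathcal P_M(I,c)$ be the corresponding part of $\mathcal P_M$. The opposite sign is handled by replacing $Y$ with $-Y$.

Let $C^\beta$ be the Hölder space of maps $[0,1]\to\mathbb R^k$. Fix a nonzero smooth $\chi\ge0$ with compact support in $(0,1)$. Take $Z_{lj}$ independent and uniform on the unit ball of $\mathbb R^k$, and put

$$\zeta(w)=\sum_{l\ge1}l^{-2}2^{-l\beta}\sum_{j=1}^{2^l}Z_{lj}\,\chi(2^lw-j+1).$$

With the law of $(W,V)$ fixed, a statement holds for *almost every* $\mu\in C^\beta$ if, for each $\mu_0\in C^\beta$, it holds with probability one for $\mu=\mu_0+\zeta$. This implies prevalence in the sense of Hunt et al. (1992).

Let $K$ be an even Schwartz function whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Put $K_N=NK(N\cdot)$. We use the following assumptions.

**(A.1)** The density $f_W$ is bounded away from zero and infinity on $[0,1]$, $\mu$ is continuous, and $\sup_w\mathbb E(|V|^3|W=w)<\infty$.

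**(A.2)** For all $m$, $\sup_w\mathbb E(|V|^m|W=w)<\infty$. Given $W=w$, $V^\top\theta$ has a density $f_{\theta,w}$. For some $a>0$ and all $N\ge1$,
$$\sup_{\theta\in\Theta,\,w}\|f_{\theta,w}-K_N*f_{\theta,w}\|_1\le CN^{-a}.$$

**(A.3)** $V$ is independent of $W$, $\mu$ is real analytic on $[0,1]$, and $p=\vartheta^\top\mu$ has no critical point in $[0,1]$. The index $\vartheta$ is interior to $\Theta$, and $h_0$ is nonconstant with $\|h_0\|<M$.

**(A.4)** The characteristic function $\varphi$ of $V$ satisfies $\varphi(\xi\theta)\ne0$ for $\xi\in\mathbb R$ and $\theta\in\Theta$. For some $\gamma\ge1$ and some continuous $b>0$, uniformly in $\theta\in\Theta$,
$$|\varphi(\xi\theta)|=\exp\{-(b(\theta)+o(1))|\xi|^\gamma\},\qquad |\xi|\to\infty .$$
An expression of the same form bounds the first and second partial derivatives of $\varphi$ at $\xi\theta$.

The last two assumptions need more notation. Under (A.3) let $J=p([0,1])$ and $\rho=\mu\circ p^{-1}:J\to\mathbb R^k$. Thus $\rho$ is the first-stage curve parametrized by the mean index. Let $\mathcal E_R$ be the interior of the ellipse with foci $\pm1$ and semi-axes summing to $R>1$.

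If $\gamma>1$, put $\Omega=\mathbb C$ and $\Lambda=\infty$, and let $\Psi$ be the increasing affine map of $J$ onto $[-1,1]$. If $\gamma=1$, put $\Omega=\{|\mathrm{Im}\,t|<b(\vartheta)\}$. There is then a unique $\Lambda>1$ for which a conformal map $\Psi:\Omega\to\mathcal E_\Lambda$, real and increasing on the real axis, takes $J$ onto $[-1,1]$; see Hale & Trefethen (2008). In both cases set $D_R=\Psi^{-1}(\mathcal E_R)$ and

$$R_*=\sup\{R<\Lambda:\rho\text{ extends holomorphically to }D_R\}>1,$$

$$N_n=\frac{\log n}{2\log\Lambda}\quad(\gamma=1),\qquad N_n=\frac{\gamma}{2(\gamma-1)}\,\frac{\log n}{\log\log n}\quad(\gamma>1).$$

**(A.5)** $R_*<\Lambda$. For some $t_*\in\partial D_{R_*}$, $\rho$ can be continued along every path in a punctured disc around $t_*$, and no function $u^\top\rho$ with $u\in\mathcal U$ is single-valued there (branch-point condition).

**(A.6)** Every $(\theta,h)\in\mathcal A_{M+1}$ that is equivalent to $\alpha_0$ has $\theta=\vartheta$ (identification condition).

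**Remark 1** Assumption (A.2) puts the densities in a ball of the Besov space $B^a_{1,\infty}$, so the degree of ill-posedness is at least $a$. It asks for no regularity in $w$. It holds for every $a$ if $V$ is conditionally centered Gaussian, with covariance eigenvalues bounded away from zero and infinity. For positive definite $\Sigma$, (A.4) holds for Gaussian errors ($\gamma=2$), for Student errors with more than three degrees of freedom ($\gamma=1$), and for $\varphi(\xi)=\exp\{1-(1+\xi^\top\Sigma\xi)^{\gamma/2}\}$ with $1\le\gamma\le2$.

**Remark 2** Suppose that $V$ is independent of $W$, that $\varphi(\xi\vartheta)$ never vanishes, and that $p$ is one-to-one. The links $e^{i\xi z}$ then produce the reduced forms $\varphi(\xi\vartheta)e^{i\xi p(w)}$, whose span is dense in $L^2(W)$. Every derivative of $r_\alpha$ in $\theta$ therefore lies in the closure of the nuisance directions, and the information for $\vartheta$ is zero. The theorem of Birke et al. (2017) does not cover operators with dense range, because its profiled population criterion then vanishes identically.

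We begin with general first-stage errors.

**Theorem 1.** *Assume (A.1) and (A.2), and let $0<\beta<a+1$. For almost every $\mu\in C^\beta$, the following statements hold for all $M$, $I$ and $c$.*

*(a) If $\alpha_0$ is $(I,c)$-relevant, then every equivalent pair $(\theta,h)$, with $\theta\in\Theta$ and $h$ Lipschitz, has $\theta=\vartheta$.*

*(b) For every $s<(a+1-\beta)/(2a+4)$, the estimator (3) satisfies*

$$\sup_{\mathcal P_M(I,c)}P\big(|\widehat\theta-\vartheta|>n^{-s}\big)\to0. \tag{4}$$

*If (A.2) holds for every $a$, then (4) holds for every $s<1/2$.*

*(c) If $M$, $I$, $c$ and the law of $(W,X)$ are known, some estimator satisfies (4) for every $s<(a+1-\beta)/(2a+2)$.*

When $\Theta$ has an interior point, the exponent $1/2$ cannot be exceeded in general: apply Lemma 2 with a fixed linear link. The threshold $a+1$ and the exponent in (c) are also sharp, on an open set of first stages.

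**Theorem 2.** *Assume (A.1). Let $V$ be independent of $W$ with $\varphi(\xi)=(1+\xi^\top\Sigma\xi)^{-a/2}$ and $\Sigma$ positive definite, so that (A.2) holds. Let $\mu\in C^\beta$ with $\beta>1$. Suppose that $\vartheta^\top\mu$ has no critical point in $[0,1]$ for some interior point $\vartheta$ of $\Theta$.*

*(a) If $\beta>a+1$ and $h_0(z)=z$, then every $\theta$ near $\vartheta$ belongs to an equivalent pair with $\|h-h_0\|=O(|\theta-\vartheta|)$.*

*(b) If $\beta<a+1$, $M\ge2$ and $0<\delta_n=o(n^{-(a+1-\beta)/(2a+2)})$, then every estimator $\tilde\theta$ satisfies*

$$\liminf_n\sup_{(P,\theta,h)\in\mathcal P_M([0,1],1/2)}P\big(|\tilde\theta-\theta|>\delta_n\big)\ge\tfrac12 .$$

We turn to analytic first stages. Call a sequence $(P_n,\theta_n,h_n)\in\mathcal P_M$ *local* if $\theta_n\to\vartheta$ and $\|h_n-h_0\|\to0$.

**Theorem 3.** *Assume (A.1) and (A.3).*

*(a) Suppose that $|\varphi(\xi\theta)|\ge c\exp(-C|\xi|^\gamma)$ on $\mathbb R\times\Theta$ for some $c>0$ and $0<\gamma<1$. Suppose also that $h_0$ extends holomorphically, with bounded derivative, to a strip around the real axis. Then every $\theta$ near $\vartheta$ belongs to an equivalent pair with $\|h-h_0\|=O(|\theta-\vartheta|)$.*

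*(b) Under (A.4), for every $1<R<R_*$ and every estimator $\tilde\theta$, there is a local sequence along which*

$$\liminf_nP_n\big(|\tilde\theta-\theta_n|>n^{-1/2}R^{N_n}\big)\ge\tfrac12 .$$

*(c) Under (A.4)–(A.6), for every $R>R_*$ and along every local sequence, the estimator (3) satisfies*

$$P_n\big(|\widehat\theta-\theta_n|>n^{-1/2}R^{N_n}\big)\to0 .$$

*(d) Under (A.4) and (A.5), condition (A.6) holds once $\Theta$ is replaced by a sufficiently small compact neighborhood of $\vartheta$.*

**Remark 3** Parts (b) and (c) give the local minimax rate $n^{-1/2}R_*^{(1+o(1))N_n}$. The constants in the Introduction are therefore

$$\kappa=1-\frac{\log R_*}{\log\Lambda},\qquad c_*=\frac{\gamma\log R_*}{2(\gamma-1)}.$$

Here $\kappa$ is the harmonic measure of $J$ in $\Omega\setminus J$, evaluated at $t_*$. If $\gamma=1$ and $R_*=\Lambda$, part (b) excludes every polynomial rate. The lower bound applies to estimators that know the first stage, whereas (3) does not use it.

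## 4 Application to polynomial first stages

For polynomials, (A.5) and (A.6) reduce to elementary conditions. Call a polynomial *indecomposable* if it is not a composition of two complex polynomials of degree at least two. This is automatic in prime degree.

**Corollary 1.** *Assume (A.1), (A.3) and (A.4). Let $\mu$ be a polynomial of degree $d\ge2$ with $1,\mu_1,\dots,\mu_k$ linearly independent, and let $p$ be indecomposable of degree $d$.*

*(a) Condition (A.5) holds if $\gamma>1$. It also holds if $\gamma=1$ and $R_*<\Lambda$.*

*(b) If $\gamma>1$, $d\ge3$, and $\theta^\top\mu$ has degree $d$ for all $\theta\in\Theta$, then (A.6) holds for every $M$.*

The independence requirement is the rank condition of the *linear* instrumental variable model with powers of $W$ as instruments. Under the conditions of (b), an unknown link thus calls for no additional instrument.

As an illustration, let $\tilde W=2W-1$ and

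$$X=(\tilde W^3,\tilde W,\tilde W^2)^\top+V,\qquad\vartheta=(1,3,0)^\top .$$

The mean index $\tilde w^3+3\tilde w$ is increasing, $J=[-4,4]$, and the information is zero. The critical points $\tilde w=\pm i$ produce branch points of $\rho$ at $\pm2i$.

With Gaussian errors the index is identified on all of $\Theta$. The ellipse through $\pm i/2$ has $R_*=(1+\sqrt5)/2$, so the local minimax rate is

$$n^{-1/2}\Big(\frac{1+\sqrt5}{2}\Big)^{(1+o(1))\log n/\log\log n}.$$

With Student errors having $\nu>3$ degrees of freedom and scale matrix $\Sigma$, the strip has half-width $b=(\nu\vartheta^\top\Sigma\vartheta)^{1/2}$. If $b\le2$, no polynomial rate is attainable. If $b>2$ and $\Theta$ is small, the rate is $n^{-\kappa/2+o(1)}$, where $\kappa$ increases from $0$ to $1$ as $b$ grows. A noisier first stage therefore gives a better exponent.

With Laplace errors and a linear link, the index is not identified.

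## 5 Conclusions

Zero information does not prevent identification, or even nearly parametric estimation, of the index in model (1). With one instrument, what matters is whether the first-stage errors smooth more than the singularities of the first-stage mean allow a change of link to imitate.

Some questions remain open. For finite $a$ and an unknown first stage, our bounds place the exponent between $(a+1-\beta)/(2a+4)$ and $(a+1-\beta)/(2a+2)$, and we have not closed this gap. For $\gamma=1$ we prove identification only locally. We obtain no limit distribution. Finally, the rates are asymptotic and their constants may be large, so they do not guarantee good behavior in moderate samples.

## References

Ai, C. & Chen, X. (2003), 'Efficient estimation of models with conditional moment restrictions containing unknown functions', *Econometrica* **71**, 1795–1843.

Andrews, D. W. K. (2017), 'Examples of $L^2$-complete and boundedly-complete distributions', *Journal of Econometrics* **199**, 213–220.

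Birke, M., Van Bellegem, S. & Van Keilegom, I. (2017), 'Semi-parametric estimation in a single-index model with endogenous variables', *Scandinavian Journal of Statistics* **44**, 168–191.

Blundell, R. & Powell, J. (2004), 'Endogeneity in semiparametric binary response models', *Review of Economic Studies* **71**, 655–679.

Butucea, C. & Matias, C. (2005), 'Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model', *Bernoulli* **11**, 309–340.

Card, D., Lee, D. S., Pei, Z. & Weber, A. (2015), 'Inference on causal effects in a generalized regression kink design', *Econometrica* **83**, 2453–2483.

Chen, X., Chernozhukov, V., Lee, S. & Newey, W. K. (2014), 'Local identification of nonparametric and semiparametric models', *Econometrica* **82**, 785–809. arXiv:1105.3007.

Chen, X. & Pouzo, D. (2009), 'Efficient estimation of semiparametric conditional moment models with possibly nonsmooth residuals', *Journal of Econometrics* **152**, 46–60.

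Chen, X. & Reiss, M. (2011), 'On rate optimality for ill-posed inverse problems in econometrics', *Econometric Theory* **27**, 497–521.

Demanet, L. & Townsend, A. (2019), 'Stable extrapolation of analytic functions', *Foundations of Computational Mathematics* **19**, 297–331.

Domínguez, M. A. & Lobato, I. N. (2004), 'Consistent estimation of models defined by conditional moment restrictions', *Econometrica* **72**, 1601–1615.

Donoho, D. L. & Liu, R. C. (1991), 'Geometrizing rates of convergence, II', *Annals of Statistics* **19**, 633–667.

Flatto, L. (1969), 'A theorem on level curves of harmonic functions', *Journal of the London Mathematical Society* (2) **1**, 470–472.

Florens, J.-P., Johannes, J. & Van Bellegem, S. (2012), 'Instrumental regression in partially linear models', *The Econometrics Journal* **15**, 304–324.

Hale, N. & Trefethen, L. N. (2008), 'New quadrature formulas from conformal maps', *SIAM Journal on Numerical Analysis* **46**, 930–948.

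Hunt, B. R. & Kaloshin, V. Y. (1999), 'Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces', *Nonlinearity* **12**, 1263–1275.

Hunt, B. R., Sauer, T. & Yorke, J. A. (1992), 'Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces', *Bulletin of the American Mathematical Society* **27**, 217–238.

Lysenko, S. A. (1996), 'On the functional equation $f(p(z))=g(q(z))$, where $p$ and $q$ are "generalized" polynomials and $f$ and $g$ are meromorphic functions', *Izvestiya: Mathematics* **60**, 963–984.

Ransford, T. (1995), *Potential Theory in the Complex Plane*, Cambridge University Press.

Schinzel, A. (2000), *Polynomials with Special Regard to Reducibility*, Cambridge University Press.

Trefethen, L. N. (2020), 'Quantifying the ill-conditioning of analytic continuation', *BIT Numerical Mathematics* **60**, 901–915.

Van der Vaart, A. & Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, Springer.

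## Appendix: Proofs

Constants $C$ may change from line to line. For $\alpha=(\theta,h)$ write

$$H_\alpha(w,t)=\mathbb E\{h(t+V^\top\theta)|W=w\},\qquad p_\theta=\theta^\top\mu,$$

so that $r_\alpha(w)=H_\alpha(w,p_\theta(w))$. When $V$ is independent of $W$ we write $H_\alpha(t)$. The first two lemmas reduce the statistical problem to a deterministic one.

**Lemma 1.** *Under (A.1), with probability tending to one uniformly over $\mathcal P_M$, we have $\widehat\alpha\in\mathcal A_{M+1}$ and $Q(\widehat\alpha,\alpha_0)\le(M+3)\lambda_n$.*

**Proof.** Write

$$h(z)=h(0)+\int_0^\infty h'(s)1\{z>s\}\,ds-\int_{-\infty}^0h'(s)1\{z<s\}\,ds .$$

For $s>0$, the functions $1\{W\le w\}1\{X^\top\theta>s\}$ form a VC class whose index does not depend on $s$, with envelope $1\{C|X|>s\}$. By Theorem 2.14.1 of Van der Vaart & Wellner (1996) and the third moment bound, the expected supremum of their centered empirical means is at most $Cn^{-1/2}(1+s)^{-3/2}$. The case $s<0$ is symmetric. For $1\{W\le w\}$ and $Y1\{W\le w\}$ the same theorem gives $Cn^{-1/2}$.

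Integrating in $s$, we obtain $|Q_n(\alpha)-Q(\alpha,\alpha_0)|\le\Xi_n(1+\|h\|)$ for all $\alpha$, where $\mathbb E\,\Xi_n\le Cn^{-1/2}$. On the event $\Xi_n\le\lambda_n/(1+M)$, comparison with $\alpha_0$ gives $Q_n(\widehat\alpha)+\lambda_n\|\widehat h\|\le(M+1)\lambda_n$. Both assertions follow. □

**Lemma 2.** *Assume (A.1). Let $\alpha_0,\alpha_n\in\mathcal A_M$, with $\theta_n\to\vartheta$, $\|h_n-h_0\|\to0$ and $\|r_{\alpha_n}-r_{\alpha_0}\|_\infty=o(n^{-1/2})$. For large $n$ there are $(P_0,\alpha_0)$ and $(P_n,\alpha_n)$ in $\mathcal P_M$ such that, under one of them, any given estimator has error at least $|\theta_n-\vartheta|/2$ with probability at least $1/2-o(1)$.*

**Proof.** Let $\varepsilon\sim N(0,M/2)$ be independent of $(W,X)$. Under $P_0$ take $Y=h_0(X^\top\vartheta)+\varepsilon$. Under $P_n$ add $(r_{\alpha_n}-r_{\alpha_0})(W)$ to $Y$. Then $Y-h_n(X^\top\theta_n)$ has conditional mean zero under $P_n$, and its conditional second moment tends uniformly to $M/2$. The Kullback–Leibler divergence between the two samples is at most $n\|r_{\alpha_n}-r_{\alpha_0}\|_\infty^2/M\to0$. Le Cam's two-point inequality gives the result. □

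The next lemma and proposition are the basis of Theorem 1.

**Lemma 3.** *Assume (A.1) and (A.2).*

*(a) The derivative $\partial_tH_{(\theta,h)}(w,t)$ is uniformly continuous in $(\theta,t)$, uniformly over $w$ and $\|h\|\le M$.*

*(b) For fixed $B,\eta>0$ and large $N$, the set $\mathcal A_M$ can be divided into $e^{o(N)}$ parts of diameter at most $\epsilon_N=N^{-(a+1)+\eta}$ for the pseudometric*

$$|\theta-\tilde\theta|+\sup_{w,\,|x|\le B}\big|H_\alpha(w,\theta^\top x)-H_{\tilde\alpha}(w,\tilde\theta^\top x)\big| .$$

**Proof.** (a) We have $\partial_tH_\alpha(w,t)=\int h'(z)f_{\theta,w}(z-t)\,dz$. Assumption (A.2) gives $\|f_{\theta,w}(\cdot+s)-f_{\theta,w}\|_1\le C(N^{-a}+N|s|)$ for all $N\ge1$. This proves equicontinuity in $t$. Since $H_\alpha$ is uniformly Lipschitz in $\theta$, comparison with difference quotients gives equicontinuity in $\theta$.

(b) Take a small $\eta'>0$, and put $N_1=N^{1-2\eta'}$ and $L=N_1^{\eta'}$. Let $h^L$ be the $4L$-periodic function obtained from $h|_{[-L,L]}$ by reflection. Since $|h-h^L|(z)\le2M|z|1\{|z|>L\}$, replacing $h$ by $h^L$ changes $H_\alpha$ by $O(L^{-m})$ for every $m$, uniformly over bounded $t$.

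The function $g=h^L-K_{N_1}*h^L$ is bounded by $C/N_1$, and $g*K_{N_1/2}=0$. With $\check f(z)=f_{\theta,w}(-z)$ we get

$$\|g*\check f\|_\infty=\|g*(\check f-K_{N_1/2}*\check f)\|_\infty\le CN_1^{-(a+1)} .$$

So $h$ may be replaced by the trigonometric polynomial $K_{N_1}*h^L$, which has $O(N_1L)$ coefficients of size $O(L)$. Discretize these coefficients and $\theta$ with mesh $N_1^{-(a+3)}$. This yields $\exp\{O(N_1L\log N_1)\}=e^{o(N)}$ parts of diameter $O(N_1^{-(a+1)})$. The diameter is below $\epsilon_N$ if $\eta'$ is small. □

**Proposition 1.** *Assume (A.1) and (A.2). For almost every $\mu\in C^\beta$, and for all $M$, $I$, $c$ and $\eta>0$, there are $C$ and $N_0$ such that*

$$|\theta-\vartheta|\le CN^{\beta+2\eta}\Big[N^{-(a+1)}+\min\big\{NQ(\alpha,\alpha_0),\ \|r_\alpha-r_{\alpha_0}\|_{L^2(W)}\big\}\Big] \tag{5}$$

*for all $N=2^l\ge N_0$, all $\alpha\in\mathcal A_M$, and all $(I,c)$-relevant $\alpha_0\in\mathcal A_M$.*

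**Proof.** By countability we may fix $M,I,c,\eta$. Fix also $\mu_0$, and let $B$ bound $|\mu_0+\zeta|$. Let $N=2^l$, and let $I_j=[(j-1)/N,j/N]$ range over the $N'\asymp N$ dyadic cells contained in $I$. Put

$$m_j(\alpha,\alpha_0)=N\int_{I_j}(r_\alpha-r_{\alpha_0})f_W .$$

Let $\mathcal B_l$ be the event that some $\alpha\in\mathcal A_M$ and some relevant $\alpha_0\in\mathcal A_M$, with $\delta=|\theta-\vartheta|\ge N^{\beta+\eta}\epsilon_N$, satisfy

$$|m_j(\alpha,\alpha_0)|\le N^{-\beta-\eta}\delta\quad\text{for at least half of these cells.}$$

This event is closed, by compactness of $\mathcal A_M$ and Lemma 3(a).

Condition on the coefficients of all levels other than $l$. Choose a representative $\alpha'$ of each part in Lemma 3(b). In each part that contains a pair which is relevant for some value of the level-$l$ coefficients, choose such a pair $\alpha_0'$. These coefficients move $\mu$ by $O(N^{-\beta})$. By Lemma 3(a), $\alpha_0'$ is therefore $(I,c/2)$-relevant for all their values, once $l$ is large.

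On $\mathcal B_l$, some representatives $\alpha'=(\theta',h_1)$ and $\alpha_0'=(\vartheta',h_2)$ have $\delta'=|\theta'-\vartheta'|\ge\delta/2>0$ and

$$|m_j(\alpha',\alpha_0')|\le CN^{-\beta-\eta}\delta' \tag{6}$$

for at least half of the cells.

Fix these representatives. Let $e$ be the unit vector along the component of $\vartheta'$ orthogonal to $\theta'$. Both vectors have first coordinate one, so $\delta'\le(1+|\theta'|)|\vartheta'-y\theta'|$ for every real $y$. Hence $e^\top\vartheta'\ge\delta'/C$.

Among the level-$l$ coefficients, $m_j$ depends only on $Z_{lj}$. Moving $Z_{lj}$ in the direction $e$ leaves $r_{\alpha'}$ unchanged. The derivative of $m_j$ in this direction is therefore

$$-\,e^\top\vartheta'\,l^{-2}N^{1-\beta}\int_{I_j}\partial_tH_{\alpha_0'}(w,p_{\vartheta'}(w))\,\chi(Nw-j+1)f_W(w)\,dw\ \le\ -\frac{\delta'N^{-\beta}}{Cl^2}.$$

By Fubini's theorem along lines parallel to $e$, (6) has probability at most $Cl^2N^{-\eta}$. These events are independent across $j$. Summing over representatives and over sets of cells gives

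$$P(\mathcal B_l)\le e^{o(N)}\,2^{N'}\,(Cl^2N^{-\eta})^{N'/2},$$

which is summable in $l$. So almost surely $\mathcal B_l$ fails for all large $l$.

For such $l$, either $\delta<N^{\beta+\eta}\epsilon_N$, or more than half of the cells have $|m_j|>N^{-\beta-\eta}\delta$. In the second case, both $2NQ(\alpha,\alpha_0)$ and $C\|r_\alpha-r_{\alpha_0}\|_{L^2(W)}$ exceed $N^{-\beta-\eta}\delta$. This proves (5). □

We now prepare the proof of Theorem 3.

**Lemma 4.** *Assume (A.1), (A.3) and (A.4), and let $\mathcal K\subset\Omega$ be compact. For $\theta$ near $\vartheta$, $H_\alpha$ is holomorphic near $\mathcal K$, and on $\mathcal K$*

$$|H_\alpha|\le C\|h\|,\qquad|H_{(\theta,h)}-H_{(\vartheta,h)}|\le C\|h\|\,|\theta-\vartheta| .$$

*If $\gamma>1$, then for all $\theta\in\Theta$ the function $H_\alpha$ is entire, with $|H_\alpha(t)|\le C\|h\|\exp(C|t|^{\gamma/(\gamma-1)})$. Finally, $H_{\alpha_0}$ is nonconstant.*

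**Proof.** Let $f$ be the density of $V^\top\theta$, or the density of the signed measure $\mathbb E(V_j1\{V^\top\theta\in\cdot\})$. Its Fourier transform is $\varphi(\xi\theta)$ or $-i\partial_j\varphi(\xi\theta)$. By (A.4), this transform and its derivative in $\xi$ are $O(e^{-b'|\xi|^\gamma})$ for any $b'<b(\theta)$. So $f$ extends holomorphically, and the inequality $\|g\|_1\le C(\|\widehat g\|_2+\|\widehat g\,'\|_2)$ gives

$$\int|f(z+iy)|\,dz\le C(1+|y|)\Big(\int e^{2|y\xi|-2b'|\xi|^\gamma}d\xi\Big)^{1/2}.$$

For $\gamma=1$ this is locally bounded in $|y|<b'$. For $\gamma>1$ it is at most $C\exp(C|y|^{\gamma/(\gamma-1)})$. Both $\partial_tH_\alpha$ and $\partial_{\theta_j}H_\alpha$ have the form $\int h'(z)f(z-t)\,dz$, and $|H_\alpha(0)|\le C\|h\|$. The bounds follow by integration.

If $H_{\alpha_0}$ were constant, the bounded function $h_0'$ would be annihilated by convolution with a density whose Fourier transform has no zero. Wiener's Tauberian theorem would then give $h_0'=0$. □

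Let $G(x)=\log|x+\sqrt{x^2-1}|\ge0$, so that $\mathcal E_R=\{G<\log R\}$ and $G$ is harmonic off $[-1,1]$. The Chebyshev polynomials satisfy $|T_m|\le e^{mG}$. The Chebyshev coefficients $\tau_m(F)$ of a function $F$ satisfy $|\tau_m(F)|\le2\sup_{[-1,1]}|F|$. For $F$ holomorphic on $\mathcal E_R$ we also have

$$|\tau_m(F)|\le2R^{-m}\sup_{\mathcal E_R}|F| . \tag{7}$$

Fix $x_*\in\partial\mathcal E_{R_*}$, with outward unit normal $\mathbf n$, and a small $\varrho_1>0$. Consider the sector $0<\varrho<2\varrho_1$, $|\phi|<3\pi/2$, lying over the points $x=x_*-\mathbf n\varrho e^{i\phi}$. By convexity, only points with $|\phi|<\pi/2$ can lie over $\mathcal E_{R_*}$. Glue the sector to $\mathcal E_{R_*}$ along the points that do, and call the resulting surface $\mathcal R$. The points $(\varrho,\pi)$ and $(\varrho,-\pi)$ of $\mathcal R$ lie over the same $x$.

**Lemma 5.** *Let $F_n\to F$ uniformly on compact subsets of $\mathcal R$, where $F_n$ is holomorphic near any given compact set for large $n$. Suppose that for some $R'>R_*$ and some integers $N=N(n)\to\infty$,*

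$$\sup_{m\ge N}|\tau_m(F_n)|\le R'^{-N}.$$

*Then $F(\varrho,\pi)=F(\varrho,-\pi)$ for all small $\varrho$.*

**Proof.** Put $g_*=\log R_*$, $S_n=\sum_{m<N}\tau_m(F_n)T_m$, and

$$v_n=N^{-1}\log|F_n-S_n|-(G-g_*).$$

This function is subharmonic on any given relatively compact part of the connected surface $\mathcal R\setminus[-1,1]$, for large $n$.

*Step 1.* For small $\epsilon>0$, (7) gives $|\tau_m(F_n)|\le Ce^{-m(g_*-\epsilon)}$. Where $G\le g_*-2\epsilon$, summing the tail of the Chebyshev series gives $|F_n-S_n|\le Ce^{N(G-g_*+\epsilon)}$. At the remaining points of a compact set,

$$|F_n|+|S_n|\le CNe^{N(G-g_*+2\epsilon)} .$$

Since $\epsilon$ is arbitrary, $v_n\le o(1)$ uniformly on compact sets.

*Step 2.* Choose an integer $L$ with $Lg_*/2\ge\log R'$. Then choose $\epsilon\le g_*/4$ with $L\epsilon<\log(R'/R_*)$. On $\{G\le\epsilon\}$,

$$|F_n-S_n|\le\sum_{N\le m<LN}R'^{-N}e^{m\epsilon}+C\sum_{m\ge LN}e^{-mg_*/2}\le CNR'^{-N}e^{LN\epsilon}.$$

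So $v_n$ is eventually below a negative constant there. By Step 1 and the two-constant theorem (Ransford (1995), Section 4.3), the same holds on every compact subset of $\mathcal R\setminus[-1,1]$. In particular, for some $c>0$ and all large $n$, $v_n\le-c$ on the arc $\varrho=\varrho_1$, $|\phi|\le5\pi/4$.

*Step 3.* For $0<\varrho_2<\varrho_1$, apply the maximum principle on $\varrho_2\le\varrho\le\varrho_1$, $|\phi|\le5\pi/4$. It gives

$$v_n\le-c(\varrho/\varrho_1)^{2/5}\cos(2\phi/5)+c(\varrho_2/\varrho_1)^{2/5}+o(1),$$

because the right side is harmonic and dominates $v_n$ on all four sides. Take $\phi=\pm\pi$, let $n\to\infty$, and then let $\varrho_2\to0$. Since $G-g_*\le C\varrho$, we obtain

$$\limsup_nN^{-1}\log|F_n-S_n|(\varrho,\pm\pi)\le C\varrho-c(\varrho/\varrho_1)^{2/5}\cos(2\pi/5).$$

The right side is negative for small $\varrho$, so $S_n\to F$ at both points. The polynomial $S_n$ takes the same value at both, which proves the claim. □

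**Proposition 2.** *Assume (A.1) and (A.3)–(A.5), and let $R>R_*$. Let $\alpha_n,\tilde\alpha_n\in\mathcal A_{M+1}$ be indexed by an infinite set of integers $n$. Suppose that $\theta_n\to\vartheta$, $\tilde\theta_n\to\vartheta$, $\|h_n-h_0\|\to0$ and $Q(\tilde\alpha_n,\alpha_n)=O(\lambda_n)$. Then $|\tilde\theta_n-\theta_n|\le n^{-1/2}R^{N_n}$ for all large $n$.*

**Proof.** Suppose not. Along a subsequence, $\tilde\theta_n-\theta_n=\delta_nu_n$ with $\delta_n>n^{-1/2}R^{N_n}$ and $u_n\to u\in\mathcal U$.

*Step 1: a uniform bound.* By Lemma 4, the functions $d_n=r_{\tilde\alpha_n}-r_{\alpha_n}$ are holomorphic and uniformly bounded on a fixed complex neighborhood of $[0,1]$. Hence there are polynomials $q_n$ of degree at most $L=O(\log n)$ with $\|d_n-q_n\|_\infty\le\lambda_n$. Integration by parts and Markov's inequality $\|q_n'\|_\infty\le2L^2\|q_n\|_\infty$ give

$$\int q_n^2f_W=\int q_n(q_n-d_n)f_W+\int q_nd_nf_W\le C\lambda_nL^2\|q_n\|_\infty .$$

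Also $\|q_n\|_\infty^2\le(L+1)^2\int_0^1q_n^2$. It follows that

$$\|d_n\|_\infty\le Cn^{-1/2}(\log n)^5. \tag{8}$$

Since $H_{\alpha_n}\to H_{\alpha_0}$, (8) and equicontinuity show that $H_{\tilde\alpha_n}\to H_{\alpha_0}$ on $J$. By Lemma 4 and Vitali's theorem, this convergence is uniform on compact subsets of $\Omega$.

*Step 2: a decomposition.* Let $A_n$ be the increasing affine map of $J$ onto $p_{\theta_n}([0,1])$; it tends to the identity. Put $\rho_n=\mu\circ p_{\theta_n}^{-1}\circ A_n$. For $s\in J$,

$$d_n\big(p_{\theta_n}^{-1}(A_ns)\big)=\Delta_n(s)+\delta_nF_n(s), \tag{9}$$

where $\Delta_n=(H_{\tilde\alpha_n}-H_{\alpha_n})\circ A_n$ and

$$F_n(s)=u_n^\top\rho_n(s)\int_0^1H_{\tilde\alpha_n}'\big(A_ns+y\,\delta_nu_n^\top\rho_n(s)\big)\,dy .$$

Use $\Psi$ to regard all these as functions of $x=\Psi(s)$, and build $\mathcal R$ at $x_*=\Psi(t_*)$. By (A.5), $\rho$ is holomorphic on $\mathcal R$. We have $\rho_n(s)=\rho(t)$, where $t$ is the solution near $s$ of

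$$t+(\theta_n-\vartheta)^\top\rho(t)=A_ns .$$

By Rouché's theorem, this solution exists and is holomorphic in $s$ near any compact subset of $\mathcal R$ for large $n$. It tends to $s$ uniformly there. Therefore $F_n\to F=H_{\alpha_0}'\,u^\top\rho$ uniformly on compact subsets of $\mathcal R$.

*Step 3: a gap in the coefficients.* Choose $R'>R_*$ and $\eta>0$ with $R'^{1+\eta}<R$, and put $N=\lceil(1+\eta)N_n\rceil$. We bound $\tau_m(\Delta_n)$ by (7) and Lemma 4.

If $\gamma=1$, take $\Lambda'<\Lambda$ with $\Lambda'^{1+\eta}>\Lambda$; then $|\tau_m(\Delta_n)|\le C\Lambda'^{-m}$. If $\gamma>1$, use the ellipse with parameter $m^{1-1/\gamma}$; then

$$|\tau_m(\Delta_n)|\le C\exp\{-(1-1/\gamma)m\log m+Cm\}.$$

In both cases $\sup_{m\ge N}|\tau_m(\Delta_n)|\le Cn^{-1/2}$. By (8) and (9), and since $\log\log n=o(N_n)$,

$$\sup_{m\ge N}|\tau_m(F_n)|\le C(\log n)^5R^{-N_n}\le R'^{-N}$$

for large $n$. Lemma 5 and the identity theorem show that $F$ is single-valued around $t_*$. The function $H_{\alpha_0}'$ is single-valued and not identically zero, so $u^\top\rho$ is single-valued too. This contradicts (A.5). □

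We can now prove the main results.

**Proof of Theorem 1.** For (a), take $M$ large enough to contain both links. Let $N\to\infty$ in (5), with $Q=0$ and $\beta+2\eta<a+1$.

For (b), combine Lemma 1 with (5), applied in $\mathcal A_{M+1}$ with $N\asymp n^{1/(2a+4)}$ and $\eta$ small. If (A.2) holds for every $a$, let $a\to\infty$ along the integers.

For (c), we use linear tests between convex sets, in the spirit of Donoho & Liu (1991). Take a $1/n$-net $\{\theta_i\}$ of $\Theta$ with $O(n^k)$ points. The sets

$$\mathcal C_i=\{r_{(\theta_i,h)}:\|h\|\le M,\ (\theta_i,h)\text{ is }(I,c/2)\text{-relevant}\}$$

are known, convex and compact in $L^2(W)$; discard those that are empty. Let $\theta_{i_0}$ be the net point nearest to $\vartheta$. By Lemma 3(a), $r_{\alpha_0}$ is within $C/n$ of $\mathcal C_{i_0}$ for large $n$.

For each pair $i,j$, choose $\psi_{ij}=\psi_{ji}$ of norm at most one such that the intervals $\langle\psi_{ij},\mathcal C_i\rangle$ and $\langle\psi_{ij},\mathcal C_j\rangle$ are at distance $\mathrm{dist}(\mathcal C_i,\mathcal C_j)$. The variables $\psi_{ij}(W)Y$ have means $\langle\psi_{ij},r_{\alpha_0}\rangle$ and uniformly bounded variances. Estimate each mean by the median of $\lceil(\log n)^{3/2}\rceil$ block averages. By Chebyshev's and Hoeffding's inequalities, all the errors are at most $\lambda_n$ with probability tending to one, uniformly.

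Select any $i$ for which, for every $j$, the estimate lies within $2\lambda_n$ of $\langle\psi_{ij},\mathcal C_i\rangle$; if there is none, select any net point. On the above event $i_0$ qualifies, so the selected $i$ has $\mathrm{dist}(\mathcal C_i,\mathcal C_{i_0})\le4\lambda_n$. Now apply the $L^2$ bound in (5) with $N\asymp n^{1/(2a+2)}$. □

The remaining negative results share one construction. Let $V$ be independent of $W$, and let $\theta=\vartheta+\delta u$ with $u\in\mathcal U$ and $\delta$ small. On $J_\theta=p_\theta([0,1])$ define

$$F_\delta=\delta^{-1}\big(H_{\alpha_0}\circ p\circ p_\theta^{-1}-H_{(\theta,h_0)}\big).$$

For $\alpha=(\theta,h_0+\delta g)$ we then have the exact identity

$$r_\alpha-r_{\alpha_0}=\delta\,\big(H_{(\theta,g)}-F_\delta\big)\circ p_\theta . \tag{10}$$

Note that $H_{(\theta,g)}$ is obtained from $g$ by the Fourier multiplier $\varphi(\xi\theta)$.

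**Proof of Theorem 2.** Put $\sigma^2=\theta^\top\Sigma\theta$. On the annulus $|\xi|\asymp2^j$, a smooth cutoff of $(1+\sigma^2\xi^2)^{\pm a/2}$ is the Fourier transform of a function with $L^1$ norm $O(2^{\pm ja})$. With the negative sign, this verifies (A.2).

Take $h_0(z)=z$. Then $F_\delta=-u^\top\mu\circ p_\theta^{-1}$, which is bounded in the Hölder norm of order $\beta$, uniformly in $u$ and small $\delta$. Extend it to a compactly supported function on $\mathbb R$ with the same property. Its dyadic blocks $(K_{2^j}-K_{2^{j-1}})*F_\delta$ have supremum norm $O(2^{-j\beta})$.

Define $g_L$ by $H_{(\theta,g_L)}=K_{2^L}*F_\delta$. The multiplier bound and Bernstein's inequality give

$$\|g_L\|\le C\sum_{j=0}^L2^{j(a+1-\beta)},\qquad\|H_{(\theta,g_L)}-F_\delta\|_\infty\le C2^{-L\beta}.$$

If $\beta>a+1$, then $g_L$ converges as $L\to\infty$, and (10) proves (a).

If $\beta<a+1$, take $2^L\asymp n^{1/(2a+2)}$ and $\delta=3\delta_n$. Then $\delta\|g_L\|\to0$, so the perturbed pair is eventually $([0,1],1/2)$-relevant. The right side of (10) is $o(n^{-1/2})$. Lemma 2 proves (b). □

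**Proof of Theorem 3.** Under (A.3), $p\circ p_\theta^{-1}$ is the inverse of $t\mapsto t+\delta u^\top\rho(t)$. It is holomorphic, and equals $t+O(\delta)$, on compact subsets of any plane domain to which $\rho$ extends.

(a) The function $H_{(\theta,h_0)}$ is holomorphic on the given strip and Lipschitz in $\theta$. So $F_\delta$ is holomorphic and uniformly bounded on a fixed complex neighborhood of $J$. Multiply it by a cutoff of Gevrey order $s\in(1,1/\gamma)$ that equals one near $J$. The Fourier transform of the product is $O(\exp(-c'|\xi|^{1/s}))$ for some $c'>0$. Dividing it by $\varphi(\xi\theta)$ yields $g$ with $\|g\|\le C$ and $H_{(\theta,g)}=F_\delta$ on $J_\theta$. Now use (10).

(b) Fix $R<R_1<R_2<R_*$. By Lemma 4, $F_\delta$ is holomorphic and uniformly bounded on $D_{R_2}$ for small $\delta$. After translating the variable $t$, we may take $J$ centered at zero. Choose $\lambda<1$ so close to one that $\lambda^{-1}\overline{D_{R_1}}\subset D_{R_2}$. For an integer $N$ define

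$$\Psi_N(t)=\Psi(\lambda t),\quad\omega(t)=e^{-t^2}\qquad(\gamma=1),$$

$$\Psi_N(t)=\Psi\big(\lambda\nu^{-1}\sin\nu t\big),\quad\omega(t)=1,\quad\nu=N^{1/\gamma-1}\qquad(\gamma>1).$$

For large $N$ and small $\delta$, $\Psi_N$ maps $J_\theta$ into $[-1,1]$, and a branch of $\Psi_N^{-1}$ maps $\mathcal E_{R_1}$ into $D_{R_2}$. Let $S$ be the Chebyshev partial sum of degree $N$ of $(F_\delta/\omega)\circ\Psi_N^{-1}$. Put $\Phi=\omega\cdot(S\circ\Psi_N)$. By (7),

$$\sup_{J_\theta}|\Phi-F_\delta|\le CR_1^{-N}. \tag{11}$$

We next solve $H_{(\theta,g)}=\Phi$ by Fourier division. The solution is real, because $\Phi$ is real on the real axis.

Suppose that $\gamma=1$. Then $|S|\le C(\Lambda/R_1)^N$ on $\mathcal E_\Lambda$, and $\Phi$ is holomorphic on the wider strip $\Omega/\lambda$. Shifting the contour gives $|\widehat\Phi(\xi)|\le C(\Lambda/R_1)^Ne^{-b''|\xi|}$ for some $b''>b(\vartheta)$. By (A.4), for $\theta$ near $\vartheta$,

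$$\|g\|\le C(\Lambda/R_1)^N .$$

Suppose that $\gamma>1$. On the real axis $|\Psi_N|\le C/\nu$, so $|\Phi|\le(C/\nu)^N$. Moreover, $\Phi$ is a trigonometric polynomial with frequencies $j\nu$, $|j|\le N$. At these frequencies $|\varphi(j\nu\theta)|\ge e^{-CN}$, since $(N\nu)^\gamma=N$. Hence

$$\|g\|\le\exp\{(1-1/\gamma)N\log N+CN\}.$$

Choose $\eta>0$ with $R_1^{1-\eta}>R$. Set $N=\lfloor(1-\eta)N_n\rfloor$ and $\delta=3n^{-1/2}R^{N_n}$, which tends to zero. In both cases $\delta\|g\|\le n^{-\eta/2+o(1)}\to0$. By (11), the right side of (10) is $o(n^{-1/2})$. Apply Lemma 2, and for each $n$ choose the less favorable of its two laws.

(c) Put $\alpha_n=(\theta_n,h_n)$. Consider any $\tilde\alpha_n\in\mathcal A_{M+1}$ with $Q(\tilde\alpha_n,\alpha_n)\le(M+3)\lambda_n$. Every limit point of $\tilde\alpha_n$ is equivalent to $\alpha_0$, so $\tilde\theta_n\to\vartheta$ by (A.6). Proposition 2 then shows that, for large $n$, all such pairs satisfy $|\tilde\theta_n-\theta_n|\le n^{-1/2}R^{N_n}$. By Lemma 1, $\widehat\alpha$ is such a pair with probability tending to one.

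(d) Otherwise there are pairs in $\mathcal A_{M+1}$, equivalent to $\alpha_0$, whose indices $\tilde\theta_j\ne\vartheta$ tend to $\vartheta$. Fix $R\in(R_*,\Lambda)$, so that $n^{-1/2}R^{N_n}\to0$. Choose increasing integers $n_j$ with $|\tilde\theta_j-\vartheta|>n_j^{-1/2}R^{N_{n_j}}$. This contradicts Proposition 2 with $\alpha_n=\alpha_0$. □

**Proof of Corollary 1.** (a) The inverse $w(t)=p^{-1}(t)$ continues along every path that avoids the finitely many critical values of $p$, and $|w(t)|\le C(1+|t|)^{1/d}$. By Liouville's theorem it is not entire.

Let $R_0\le\Lambda$ be the supremum of the $R$ for which $w$ extends to $D_R$. Then $R_0\le R_*$, and under either hypothesis $R_0<\Lambda$. Bounded isolated singularities of single-valued functions are removable. So there is $t_*\in\partial D_{R_0}$ such that one turn around $t_*$ takes $w$ to a different branch $\tilde w$.

Suppose that $q=u^\top\mu$, with $u\in\mathcal U$, satisfies $q(\tilde w)=q(w)$. Since also $p(\tilde w)=p(w)$, the field $\mathbb C(p,q)$ is a proper subfield of $\mathbb C(w)$. By the polynomial form of Lüroth's theorem (Schinzel (2000), Chapter 1), $p$ and $q$ are then polynomials in a common polynomial of degree at least two. Since $p$ is indecomposable and $\deg q\le d$, this forces $q=c_1p+c_2$. Linear independence gives $u=c_1\vartheta$, and comparing first coordinates gives $u=0$, a contradiction. So no $u^\top\rho$ is single-valued around $t_*$. Hence $R_*=R_0$, and (A.5) holds.

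(b) We use a theorem of Flatto (1969), also stated in the introduction of Lysenko (1996). Let $p$ and $q$ be polynomials of the same degree with $f\circ p=g\circ q$ for nonconstant entire $f$ and $g$. Then either $p$ is an affine function of $q$, or there is a polynomial $r$ such that $p=r^2+\text{const}$ and $q$ is quadratic in $r$.

If $\alpha$ is equivalent to $\alpha_0$, Lemma 4 and the identity theorem give $H_{\alpha_0}\circ p=H_\alpha\circ p_\theta$ on $\mathbb C$, with both outer functions entire and nonconstant. The second alternative in Flatto's theorem is impossible, because $p$ is indecomposable and $d\ge3$. So $p$ is an affine function of $p_\theta$. By linear independence, $\vartheta$ is a multiple of $\theta$. Both have first coordinate one, so $\theta=\vartheta$. □
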